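# A short proof of finite sample learnability for moving targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Vertovec, Margellos and Prandini on the number of samples needed to learn a moving target. We prove it by estimating the expectation of a single product from below and from above. The argument is self-contained and invokes no concentration inequality or uniform convergence theorem. It also gives a stronger statement: no lower bound on the target change is needed, and the sample size that those authors obtain for a constant target already suffices for a moving one. In their emergency braking example, the required number of samples falls by a factor of more than ten.

## 1 Introduction

Randomized algorithms are a standard way of handling uncertainty in control [14]. A design is computed from finitely many samples and is then certified against unseen ones. For convex programs, such certificates come from the scenario approach [3]. For more general problems, they come from Vapnik–Chervonenkis (VC) theory [1, 15].

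In the language of learning, the samples are labeled by an unknown binary function, called the *target*. One seeks a hypothesis that is probably approximately correct (PAC): with confidence $1-\delta$, it mislabels a new sample with probability at most $\epsilon$.

This paper concerns the *tracking problem*, in which the target may change from one sample to the next. Helmbold and Long [7] studied the expected error of the hypothesis that disagrees with the fewest observed labels. Long [9] improved the tolerable rate of change with a different algorithm. Hanneke, Kanade and Yang [6] gave high-confidence bounds, up to unspecified constants, for an algorithm that adapts to that rate. Vertovec, Margellos and Prandini [16, Theorem 2] obtained a PAC certificate with explicit constants for the minimal disagreement hypothesis. Their proof controls the observed target change by Hoeffding's inequality and then appeals to a uniform deviation theorem for a constant target [1, Theorem 7].

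Section 2 sets up the problem. The contributions are the following.

1. In Section 3 we give a direct proof of [16, Theorem 2] that needs neither of those two results. It uses Jensen's inequality, a table of six numbers, and Sauer's lemma, whose short proof is included.
2. The same proof gives the accuracy of [16] with a smaller sample size, which does not depend on the target change.

Section 4 compares the sample sizes numerically, and Section 5 concludes. The Appendix shows that a different choice of two constants in the proof halves the part of the error that is due to the target change.

## 2 Tracking a moving target

### 2.1 Problem statement

Let $x_1,\ldots,x_m$ be drawn independently from a probability measure $\mathbb P$ on a domain $\mathrm X$. Let $f_1,\ldots,f_{m+1}:\mathrm X\to\{0,1\}$ be fixed, unknown target functions. We observe the labeled $m$-multisample $\{(x_i,f_i(x_i))\}_{i=1}^m$ and wish to predict $f_{m+1}$. The disagreement between two labeling functions is

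$$\mathrm{er}(f,h)=\mathbb P\{x\in \mathrm X: f(x)\ne h(x)\}.$$

A class of binary functions *shatters* a finite set if it realizes every labeling of that set. Its VC dimension is the largest size of a shattered set.

**Assumption 1.** The targets and hypotheses lie in a class $\mathcal H$ of measurable functions with finite VC dimension $d$.

As usual in VC theory, we take the events and maxima over $\mathcal H$ that appear below to be measurable (see also Remark 3).

**Problem 1 (Tracking).** Given $\epsilon,\delta\in(0,1)$, find a sample size beyond which a hypothesis $h_m\in\mathcal H$ built from the labeled multisample satisfies $\mathrm{er}(f_{m+1},h_m)\le\epsilon_0+\epsilon$ with probability at least $1-\delta$. Here $\epsilon_0$ may depend only on how much the target changes.

### 2.2 Preliminaries and assumptions

We need one counting fact, a form of the lemma of Sauer, Shelah, and Vapnik and Chervonenkis [11, 13, 15]. The proof is the standard induction. We view vectors in $\{0,1\}^N$ as functions on the $N$ coordinates.

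**Proposition 1.** *Let $d,N\ge0$ be integers and let $t\in(0,1]$. If $F\subseteq\{0,1\}^N$ shatters no set of more than $d$ coordinates, then $|F|\le t^{-d}(1+t)^N$.*

*Proof.* If $N=0$ or $d=0$, then $|F|\le1$. Otherwise let $F_b=\{z:(z,b)\in F\}$ for $b=0,1$. If $F_0\cup F_1$ shatters $S$, then so does $F$. If $F_0\cap F_1$ shatters $S$, then $F$ shatters $S\cup\{N\}$. By induction on $N$,

$$|F|=|F_0\cup F_1|+|F_0\cap F_1|\le(t^{-d}+t^{1-d})(1+t)^{N-1}=t^{-d}(1+t)^N.\qquad\square$$

Taking $t=\epsilon/40$ and using $1+t\le e^t$, we see that $\mathcal H$ labels any $2m$ points in at most

$$K(\epsilon):=(40/\epsilon)^d\,e^{m\epsilon/20}\tag{1}$$

ways.

As in [7, 16], the target change is measured by

$$\mu=\frac1m\sum_{i=1}^m\mathrm{er}(f_i,f_{m+1}).\tag{2}$$

The next assumption is the one made in [16]. Our main result does not require it.

**Assumption 2.** There are $\underline\mu,\overline\mu\in(0,1)$ such that $\underline\mu\le\mu\le\overline\mu$.

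## 3 Finite sample certificates

### 3.1 Main result

**Definition 1 (minimal disagreement).** The set of hypotheses in minimal disagreement with the labeled $m$-multisample is

$$M_m=\operatorname*{arg\,min}_{h\in\mathcal H}\ \sum_{i=1}^m|f_i(x_i)-h(x_i)|.$$

The sum takes finitely many values, so $M_m$ is non-empty. The theorem to be proved answers Problem 1 with $\epsilon_0=4\overline\mu$.

**Theorem 1** ([16, Theorem 2]). *Let $\epsilon,\delta\in(0,1)$, and let Assumptions 1 and 2 hold with $\overline\mu<1/4$. Suppose that*

$$m\ge\max\left\{\frac1{2\underline\mu^2}\ln\frac2\delta,\ \ \frac{5(4\overline\mu+\epsilon)}{\epsilon^2}\Big(\ln\frac8\delta+d\ln\frac{40(4\overline\mu+\epsilon)}{\epsilon^2}\Big)\right\}.\tag{3}$$

*Then any $h_m\in M_m$ satisfies $\mathrm{er}(f_{m+1},h_m)\le4\overline\mu+\epsilon$ with probability at least $1-\delta$.*

Since $(4\overline\mu+\epsilon)/\epsilon^2\ge1/\epsilon$ and $\mu\le\overline\mu$, Theorem 1 is contained in the following statement.

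**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$, and let Assumption 1 hold. If*

$$m\ge\frac5\epsilon\Big(\ln\frac1\delta+d\ln\frac{40}\epsilon\Big),\tag{4}$$

*then*

$$\mathbb P^m\big\{(x_1,\ldots,x_m)\in\mathrm X^m:\ \mathrm{er}(f_{m+1},h)\le4\mu+\epsilon\ \text{ for all }h\in M_m\big\}\ge1-\delta.$$

*Proof.* Let $E$ be the event that some $h\in M_m$ has $\mathrm{er}(f_{m+1},h)>4\mu+\epsilon$. Put

$$\Delta_i(x)=|f_i(x)-f_{m+1}(x)|,\qquad \ell_i(h,x)=|f_i(x)-h(x)|-\Delta_i(x)\in\{-1,0,1\}.$$

Thus $\ell_i$ is the excess loss of $h$ over $f_{m+1}$ when the label comes from $f_i$. Draw a second, independent multisample $y_1,\ldots,y_m$, and define

$$w(u,v)=\Big(\frac23\Big)^{u}\Big(\frac43\Big)^{v},\qquad W=\max_{h\in\mathcal H}\ \prod_{i=1}^m w\big(\ell_i(h,x_i),\,\ell_i(h,y_i)\big).$$

*Lower bound on $\mathbb E W$.* Fix $(x_1,\ldots,x_m)\in E$ and a hypothesis $h\in M_m$ that witnesses it. Since $h$ is a minimizer and $f_{m+1}\in\mathcal H$, we have $\sum_i\ell_i(h,x_i)\le0$. Hence $W\ge(4/3)^{\sum_i\ell_i(h,y_i)}$.

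The triangle inequality gives $\ell_i(h,y)\ge|f_{m+1}(y)-h(y)|-2\Delta_i(y)$. Writing $\mathbb E_y$ for expectation over the second multisample, we get

$$\mathbb E_y\sum_{i=1}^m\ell_i(h,y_i)\ge m\big(\mathrm{er}(f_{m+1},h)-2\mu\big)>m(2\mu+\epsilon).$$

By Jensen's inequality and $4/3>e^{1/4}$, it follows that $\mathbb E_yW\ge e^{m(2\mu+\epsilon)/4}$ on $E$. As $W\ge0$,

$$\mathbb EW\ge\mathbb P^m\{E\}\,e^{m\mu/2+m\epsilon/4}.\tag{5}$$

*Upper bound on $\mathbb E W$.* The symmetric function $\bar w(u,v)=\frac12\big(w(u,v)+w(v,u)\big)$ takes the values

$$\begin{array}{c|cccccc}(u,v)&(0,0)&(0,1)&(1,1)&(-1,-1)&(-1,0)&(-1,1)\\ \hline \bar w(u,v)&1&1&8/9&9/8&9/8&5/4\end{array}\tag{6}$$

So $\bar w\le5/4$ always, and $\bar w\le1$ unless an argument equals $-1$. Since $\ell_i(h,x)=-1$ forces $\Delta_i(x)=1$, every $h$ satisfies

$$\bar w\big(\ell_i(h,x_i),\ell_i(h,y_i)\big)\le1+\tfrac14\big(\Delta_i(x_i)+\Delta_i(y_i)\big).\tag{7}$$

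Now exchange $x_i$ and $y_i$ with probability $1/2$, independently for each $i$. This does not change the distribution of $W$. Fix the $2m$ points, and let $G\subseteq\mathcal H$ contain one hypothesis for each labeling of them that $\mathcal H$ realizes. By (1), $|G|\le K(\epsilon)$. Whichever exchanges are made, the maximum defining $W$ is at most the sum over $h\in G$. The average of $W$ over the exchanges is therefore at most

$$\sum_{h\in G}\prod_{i=1}^m\bar w\big(\ell_i(h,x_i),\ell_i(h,y_i)\big)\le K(\epsilon)\prod_{i=1}^m\Big(1+\tfrac14\big(\Delta_i(x_i)+\Delta_i(y_i)\big)\Big).$$

Taking the expectation over the independent pairs $(x_i,y_i)$ gives

$$\mathbb EW\le K(\epsilon)\prod_{i=1}^m\Big(1+\tfrac12\,\mathrm{er}(f_i,f_{m+1})\Big)\le K(\epsilon)\,e^{m\mu/2}.\tag{8}$$

The factor $e^{m\mu/2}$ cancels between (5) and (8). By (1) and (4),

$$\mathbb P^m\{E\}\le K(\epsilon)\,e^{-m\epsilon/4}=(40/\epsilon)^d\,e^{-m\epsilon/5}\le\delta.\qquad\square$$

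### 3.2 Relation to earlier proofs

The proof in [16], which follows [7], splits the failure event according to whether $\sum_i\Delta_i(x_i)$ exceeds $2m\mu$. Hoeffding's inequality bounds one part. The other part is passed to [1, Theorem 7], where most of the work lies. That theorem combines the VC relative deviation inequality with Sauer's lemma and solves the resulting condition for $m$.

The classical proof of the relative deviation inequality [2] needs a lower bound on a binomial tail [5] and a further concentration estimate. Portier's recent proof [10] avoids the binomial bound, but uses a convexity lemma and treats zero empirical error as a separate case. The argument above does not pass through this inequality. It has no event splitting and no tail estimate for the observed target change, and its final bound can be solved for $m$ at once.

The individual devices are known.

- The second sample and its permutation go back to Vapnik and Chervonenkis [15].
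- Comparing the minimizer with $f_{m+1}$ is the starting point of [7, 16].
- Catoni [4] uses exponential moments under coordinatewise exchanges, together with Jensen's inequality. He also treats non-identically distributed data and, following Audibert, differences of losses.
- Weighting the two samples unequally is the idea behind shifted and offset processes; see [8, 17] and the references there.
- Weights of the form $(1-s)^u(1+s)^v$ are applied to error counts in [10, Section 5.2] with $s=1$, and in [12] with $s=1/2$.

What we add is to apply such a weight to the signed excess loss. The effect of the moving target then enters the upper bound only through (7), which is independent of $h$. For $s=1/3$ it cancels exactly against the lower bound.

**Remark 1 (Role of $\underline\mu$ and $\overline\mu$).** The bound (3) diverges as $\underline\mu\to0$, and for fixed $\overline\mu$ it grows like $\epsilon^{-2}\ln(1/\epsilon)$. Theorem 2 shows that neither feature is necessary. The order of magnitude in (4) is the one to be expected from [6, 7]. Here it is attained with the accuracy $4\mu+\epsilon$ and the numerical constants of [16].

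**Remark 2 (Constant target).** The case $\mu=0$, treated separately in the appendix of [16], is included in Theorem 2. The sample size given there is (4) with $\ln(4/\delta)$ in place of $\ln(1/\delta)$.

**Remark 3 (Measurability).** The measurability of $E$ and $W$ is automatic when $\mathcal H$ is countable. It need not be assumed if one certifies a given rule $h_m\in M_m$ for which $(x_1,\ldots,x_m,x)\mapsto h_m(x)$ is measurable. In that case let $E$ be the event that $h_m$ fails, and replace the maximum in $W$ by the value at $h_m$. Both bounds hold with the same proof.

## 4 Numerical example

The emergency braking study in [16, Section 5] takes $d=1$, $\delta=10^{-6}$, $\epsilon=1\%$, $\underline\mu=0.78\%$ and $\overline\mu=2\%$. The table lists the resulting certificates. In each row, the bounds on $\mu$ are assumed for the samples actually used.

| Result | Samples required | Certified error | Uses $\underline\mu$ |
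|---|---|---|---|
| Theorem 1 (from [16]) | 119,237 | 9% | yes |
| Theorem 2 | 11,055 | 9% | no |
| Theorem 3 (Appendix) | 109,381 | 5% | no |

## 5 Conclusion

The PAC certificate of [16] follows from two estimates of one expectation. The proof shows that, at accuracy $4\mu+\epsilon$, the sample size can be chosen without any knowledge of how the target moves.

## Appendix A. Halving the effect of the target change

The following result is not needed for Theorems 1 and 2. It shows that the second term of (3) alone suffices for the accuracy $2\overline\mu+\epsilon$.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$, let Assumption 1 hold, and suppose that $\mu\le\overline\mu$. Put $\eta=\epsilon^2/(4\overline\mu+\epsilon)$. If*

$$m\ge\frac5\eta\Big(\ln\frac1\delta+d\ln\frac{40}\eta\Big),$$

*then, with probability at least $1-\delta$, every $h\in M_m$ satisfies $\mathrm{er}(f_{m+1},h)\le2\overline\mu+\epsilon$.*

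*Proof.* Let $E$ be the event that the conclusion fails. Repeat the proof of Theorem 2 with

$$w(u,v)=(1-s)^u(1+s)^v,\qquad s=\frac{\epsilon}{2(4\overline\mu+\epsilon)}\in\Big(0,\frac12\Big].$$

A witness $h$ of $E$ now has $\mathbb E_y\sum_i\ell_i(h,y_i)>m\epsilon$. Since $\ln(1+s)\ge s/(1+s)$, the lower bound becomes

$$\mathbb EW\ge\mathbb P^m\{E\}\exp\Big(\frac{m\epsilon s}{1+s}\Big).$$

The six entries of (6) become

$$1,\quad1,\quad1-s^2,\quad\frac1{1-s^2},\quad\frac1{1-s^2},\quad\frac{1+s^2}{1-s^2}.$$

Hence (7) holds with $2s^2/(1-s^2)$ in place of $1/4$. Using (1) with $\eta\in(0,1)$ in place of $\epsilon$, the upper bound becomes

$$\mathbb EW\le K(\eta)\exp\Big(\frac{4m\overline\mu s^2}{1-s^2}\Big).$$

Finally, $4\overline\mu s=\epsilon(\frac12-s)$, so

$$\frac{\epsilon s}{1+s}-\frac{4\overline\mu s^2}{1-s^2}=\frac{\epsilon s}{2(1-s^2)}\ge\frac\eta4.$$

Therefore $\mathbb P^m\{E\}\le K(\eta)e^{-m\eta/4}=(40/\eta)^de^{-m\eta/5}\le\delta$. $\square$

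The factor $2$ cannot be lowered for minimal disagreement hypotheses. Let $\mathcal H=\{0,\mathbf 1_B\}$ with $\mathbb P\{B\}=p>0$, and let $f_{m+1}=0$. Let $f_i=\mathbf 1_B$ for a fixed fraction $q>1/2$ of the indices $i\le m$, and $f_i=0$ for the rest. Then $\mu=qp$. By the law of large numbers, $M_m=\{\mathbf 1_B\}$ with probability tending to one as $m\to\infty$. This hypothesis has error $p=\mu/q$, and $q$ may be arbitrarily close to $1/2$.
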